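\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}

\title{Pricing Data Privacy: Affine Evolution, Tapering Weights,\\ and the First-Order Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repeated use of personal data changes how much its owners value their privacy, and it may lead them to withdraw. Zhang and Zhu modeled such a market and gave a sufficient condition for dynamic incentive compatibility. Their condition involves the continuation payoffs of the market being designed, and it does not say whether the solution of the buyer's relaxed, first-order problem can be implemented. We give conditions on the primitives instead. The horizon is finite, and owners decide on participation after learning their initial preferences. Preferences are one-dimensional, are driven by independent shocks, and follow smooth, strictly increasing Markov kernels that may depend on all past privacy allocations. First, for kernels that are affine in the previous preference at each quantile, we show that every ex post implementable rule remains implementable when it is applied to indices whose marginal weights are nonnegative and nonincreasing over time. The payments are explicit, stopping is free, and owners fully anticipate one another's departures. Second, if the kernels are affine and the virtual preferences have such weights, then the relaxed optimum is implemented exactly, for any number of owners and any lower semicontinuous loss of the buyer. This class includes non-separable environments. Third, both conditions are necessary under a nondegeneracy assumption. If an owner violates either one, then for some continuous loss, which may couple the periods, the buyer's optimal cost of trading with that owner alone strictly exceeds the relaxed value.
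\end{abstract}

\section{Introduction}

Personal data are seldom used only once. A firm or a research group that acquires a database returns to it many times, and each analysis reveals a little more about the people in it. Differential privacy \cite{dwork} measures this leakage by a parameter $\epsilon$, which makes it possible to put a price on it \cite{ghosh}. The price is hard to set. An owner's concern for privacy is known only to him, it persists over time, and it reacts to the way his data have been used. He may also leave.

Zhang and Zhu \cite{zz} proposed a dynamic market with these features. Their main result (Theorem 4 of \cite{zz}) is a design regime. It expresses a continuation payment, a stopping payment and a posted stopping price in terms of the privacy allocation rule, and it gives two inequalities that suffice for dynamic incentive compatibility (DIC). The inequalities involve continuation payoffs, so they must be checked anew for each rule. They are derived for owners who believe that nobody else will leave early. Read literally, they also rule out later use of the data when preferences are persistent (Remark \ref{rem:source}). For the solution of the buyer's relaxed problem, \cite{zz} offers only approximate DIC.

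The last difficulty is shared by dynamic mechanism design as a whole. Integral monotonicity \cite{pst} decides whether a given rule is implementable, but it does not say in which environments the relaxed optimum passes the test. The best answer we know that allows endogenous types and arbitrary allocation problems is that of Kakade, Lobel and Nazerzadeh \cite{kln}. They require an additively or multiplicatively separable environment, and they show by examples that the relaxation can fail otherwise.

In this paper we find the boundary for finite horizons and one-dimensional Markov preferences with smooth, strictly increasing kernels (Assumption \ref{as:smooth}). Our contributions are as follows.

\begin{itemize}
\item[1.] We give a design regime for kernels that are affine in the previous preference (Theorem \ref{thm:regime}). The buyer converts each owner's reports into an index and applies any ex post implementable rule to the indices. If the marginal weight of the current report in the index is nonnegative and nonincreasing along every path, the market is DIC against all joint deviations in reporting and stopping. This condition does not involve the rule. The regime needs no posted stopping price, no monotonicity of the rule, no full support and no bounded rationality.

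\item[2.] We call an owner \emph{regular} if his kernels are affine and his virtual preference has such weights. When all owners are regular, the regime solves the buyer's problem exactly, under interim participation, for every lower semicontinuous loss (Theorem \ref{thm:domain}(i)). This covers non-separable dynamics, such as a random rate of forgetting combined with a drift caused by the accumulated privacy loss (Corollary \ref{cor:examples}).

\item[3.] We prove a converse (Theorem \ref{thm:domain}(ii)). Suppose that an owner is not regular and that his virtual preference has no flat pieces. Then some continuous loss makes the optimal cost in the market with that owner alone strictly larger than the relaxed value, even if the buyer may randomize. With at least three periods, no owner whose kernels have full support on compact intervals, as assumed in \cite{zz}, is regular (Corollary \ref{cor:full}).
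\end{itemize}

\subsection*{Organization}

Section \ref{sec:related} discusses earlier work. Section \ref{sec:prelim} recalls differential privacy and the one-stage market. Section \ref{sec:model} sets up the dynamic market. Section \ref{sec:dic} gives the design regime, and Section \ref{sec:optimal} determines when the relaxation is exact for every loss. Section \ref{sec:conclusion} concludes. Table \ref{tab:notation} collects the notation, and the proofs of the lemmas and theorems are in the appendices.

\section{Related Work}\label{sec:related}

Ghosh and Roth \cite{ghosh} introduced auctions for differential privacy, and our owners have the loss function that \cite{zz} took from them. Kruse and Strack \cite{ks} implement threshold stopping by posted prices. Zhang and Zhu study coupled reporting and exit for one agent in \cite{zz2} and for several agents in \cite{zz3}. The latter paper gives a constrained monotonicity condition on the rule that is necessary and sufficient under an additional obedience hypothesis.

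The first-order approach extends Myerson's method \cite{myerson} to evolving types \cite{cl,es,pst}. Pavan, Segal and Toikka \cite{pst} characterize implementability in Markov environments by an envelope formula and integral monotonicity. Tian \cite{tian} has recently extended this characterization to hidden actions and endogenous information. These are again conditions on a given rule. The standard way to verify them is to show that the rule is monotone in all reports, which suffices when the type process is exogenous and stochastically monotone \cite{pst}. Particular endogenous problems, such as bandit auctions, have also been solved \cite{pst,kln}. Battaglini and Lamba \cite{bl} show that the first-order approach generically fails for sufficiently persistent finite types. A recent survey describes the passage from local to global incentive compatibility as the main open question of this literature \cite{novikov}.

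The closest work is \cite{kln}. In a separable environment, the virtual value is an affine function of the true value, with a weight fixed by the first report. From the second period on, the optimal mechanism is then a weighted version of the efficient mechanisms of \cite{bv,as}. We take from \cite{kln} the idea of running an efficient rule on virtual types. In our setting the weight changes with every report, and the index may be nonlinear in the current report, so that argument is not available. The results of \cite{kln} also allow multidimensional later signals and an infinite horizon, which we do not treat.

Several of our tools are known. Lemma \ref{lem:verify} is the sufficiency argument of \cite{pst}, adapted to stopping. Lemma \ref{lem:bound} is the usual virtual surplus bound, proved through independent shocks as in Es\H{o} and Szentes \cite{es}. The converse uses deviations that leave the distribution of reports unchanged, an idea due to Rochet \cite{rochet} and Rahman \cite{rahman}. Our affine kernels are controlled versions of the quantile autoregressions of Koenker and Xiao \cite{kx}.

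\section{Preliminaries}\label{sec:prelim}

\subsection{Differential Privacy}

A randomized algorithm is $\epsilon$-differentially private if changing one data point changes the probability of any set of outputs by a factor of at most $\exp(\epsilon)$. The parameters of successive algorithms add up. We let $\epsilon$ range over $\mathcal{E}=[0,\bar\epsilon]$, with $\bar\epsilon>0$, and call
\[
q(\epsilon)=\exp(\epsilon)-1
\]
the \emph{exposure}. An owner (he) with privacy preference $v\geq0$ loses $vq(\epsilon)$ when the buyer (she) uses his data at level $\epsilon$.

\subsection{One-Stage Data Privacy Market}

With one period and one owner, a rule can be implemented by payments exactly when exposure is nonincreasing in the report \cite{myerson}. This has two consequences. First, an implementable rule stays implementable when it is applied to a nondecreasing function of the report. Second, let $v$ have distribution $F$ and density $f$. The rule that is efficient for the virtual preference $v+F(v)/f(v)$ can be implemented for every loss of the buyer exactly when the virtual preference is nondecreasing. Theorems \ref{thm:regime} and \ref{thm:domain} are dynamic versions of these two facts.

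\section{Dynamic Data Privacy Market Model}\label{sec:model}

The owners are $i\in\mathbb{I}=\{1,\dots,n\}$ and the periods are $t\in\mathbb{T}=\{0,\dots,T\}$. We write $\epsilon^t=(\epsilon_0,\dots,\epsilon_t)$ and $q_t=q(\epsilon_t)$.

\subsection{Preference Dynamics}

In period $t$, owner $i$ privately observes an intrinsic preference, or \emph{shock}, $c_{i,t}$. The shocks are independent and uniform on $[0,1]$. Instrumental kernels turn them into preferences:
\[
v_{i,0}=K_{i,0}(c_{i,0}),\qquad v_{i,t}=K_{i,t}(v_{i,t-1},\epsilon^{t-1},c_{i,t}).
\]
Each $v_{i,t}$ lies in a compact interval $V_{i,t}\subset\R_+$ with maximum $\bar v_{i,t}$. The following assumption holds throughout.

\begin{assumption}\label{as:smooth}
The map $K_{i,0}:[0,1]\to V_{i,0}$ is a $C^2$ bijection with positive derivative. For $t\geq1$, the map $K_{i,t}:V_{i,t-1}\times\mathcal{E}^t\times[0,1]\to V_{i,t}$ and its derivatives in $(v,c)$ up to order two are jointly continuous. Moreover, $\partial_cK_{i,t}>0$ everywhere and $\partial_vK_{i,t}>0$ for $0<c<1$.
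\end{assumption}

Thus $c_{i,t}$ is the conditional quantile of $v_{i,t}$. The last inequality is a strict form of the stochastic dominance assumed in \cite{zz}. We do not assume full support. Given the allocations, a value of $v_{i,t}$ is \emph{reachable} if some sequence of shocks produces it. The reachable values form an interval of positive length.

\subsection{Mechanism and Stopping}

Let $N_t$ be the set of owners present in period $t$, with $N_0=\mathbb{I}$. The public history $h_t$ lists the past reports, the past allocations and $N_0,\dots,N_t$. Each $i\in N_t$ sends a report $\hat v_{i,t}$ from the interval
\[
J_{i,t}=K_{i,t}(\hat v_{i,t-1},\epsilon^{t-1},[0,1]),\qquad J_{i,0}=V_{i,0}.
\]
Equivalently, he reports a shock $\hat c_{i,t}\in[0,1]$. Under full support, $J_{i,t}=V_{i,t}$.

The buyer chooses $\epsilon_t=\sigma_t(h_t,\hat{\bm v}_t)$ and invites a set $\nu_t(h_t,\hat{\bm v}_t)\subseteq N_t$ to continue, with $\nu_T=\emptyset$. Each $i\in N_t$ loses $v_{i,t}q_t$ and then decides whether to stop. He receives $\beta_{i,t}(h_t,\hat{\bm v}_t)$ if he continues and $\theta_{i,t}(h_t,\hat{\bm v}_t)+\rho_i(t)$ if he stops. An uninvited owner gets no later payment and gains nothing by remaining, so we treat him as having left. All rules are Borel. Payments are bounded and, as in \cite{zz}, may be negative.

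In \cite{zz} the stopping message accompanies the report. This corresponds to invitations that depend only on $h_t$ and the owner's own report. With one owner the two timings agree.

\subsection{Dynamic Incentive Compatibility}

An owner \emph{complies} if he reports his true preference and continues exactly when he is invited.

\begin{definition}[Ex post DIC]
A market is \emph{ex post DIC} if the following holds for every $h_t$, every $i\in N_t$, every true preference $v_{i,t}\in J_{i,t}$ and every profile of truthful current reports of the others. When the others comply, compliance maximizes owner $i$'s expected payoff-to-go over all reporting and stopping strategies, and this payoff is nonnegative.
\end{definition}

Expectations are taken under the true law of the future, which includes the departures of the other owners.

\subsection{The Buyer's Mechanism Design Problem}

An \emph{outcome} is a sequence $o=(\epsilon_t,N_{t+1})_{t\in\mathbb{T}}$. The outcomes form a compact metric space $\cO$, with the discrete metric on the populations. A \emph{loss} is a lower semicontinuous function $\cL:\cO\to\R\cup\{+\infty\}$ that is finite somewhere. This includes the loss $\sum_tL\exp(-\epsilon_t)$ of \cite{zz}, losses that grow as owners leave, and hard budgets on $\sum_t\epsilon_t$.

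We compare our markets with a larger class. A market, which may also use lotteries, is \emph{admissible} if for each owner and each initial preference, compliance is a best response to the others' compliance and yields a nonnegative expected payoff. Every ex post DIC market is admissible. The buyer's problem is
\[
C^*(\cL)=\inf_{\text{admissible markets}}\E\big[\cL(o)+\text{total payments}\big].
\]
Participation is thus decided after the initial preference is known. Zhang and Zhu state an ex ante constraint, but they pass to a constraint of this kind in their relaxed problem.

\section{Characterization of DIC}\label{sec:dic}

We start with a verification lemma that holds for all kernels. Fix $(\sigma,\nu)$ and bounded Borel functions $\Lambda_{i,t}(h_t,x,\hat{\bm v}_{-i,t})\geq0$, defined for $x\in V_{i,t}$. They are the candidate information rents.

Fix $i$, $h_t$ and $\hat{\bm v}_{-i,t}$, and write $\Lambda(x)=\Lambda_{i,t}(h_t,x,\hat{\bm v}_{-i,t})$. Suppose that $i$ reports $r$. Let $q_t$ and $N'$ be the resulting exposure and invitation, and let $h_{t+1}$ be the history in which exactly $N'$ continues. Put
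\[
\Lambda^+(x;r)=\E\Big[\Lambda_{i,t+1}\Big(h_{t+1},K_{i,t+1}(x,\epsilon^t,c_i),\big(K_{j,t+1}(\hat v_{j,t},\epsilon^t,c_j)\big)_{j\in N'\setminus\{i\}}\Big)\Big]
\]
if $i\in N'$, and $\Lambda^+(x;r)=0$ otherwise. Define the payments by
\begin{equation}\label{eq:pay}
\beta_{i,t}=\theta_{i,t}=rq_t+\Lambda(r)-\Lambda^+(r;r),\qquad \rho_i\equiv0.
\end{equation}
This has the form of the continuation payment in \cite{zz}: current loss, plus current rent, minus expected future rent. Here it is paid whether or not the owner stops.

\begin{lemma}\label{lem:verify}
Suppose that for every owner, history and report profile, and for every reachable $x$,
\begin{equation}\label{eq:verify}
\Lambda(r)-\Lambda(x)\leq(x-r)q_t+\Lambda^+(r;r)-\Lambda^+(x;r).
\end{equation}
Then the market with payments \eqref{eq:pay} is ex post DIC, and $\Lambda_{i,t}$ is the payoff-to-go from compliance.
\end{lemma}
\begin{proof}See Appendix \ref{app:lemmas}.\end{proof}

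\begin{remark}\label{rem:source}
The corresponding condition in \cite{zz} is imposed for every stopping horizon at once. Let $\bar J(x,r,\tau)$ be the payoff, without the current payment, of type $x$ who reports $r$ and stops at $\tau$. Let $\Lambda^*$ be the rent of \cite{zz}, maximized over horizons. Their formula gives $\rho_i(T)=0$, so their second inequality implies that $\Lambda^*(x)-\bar J(x,r,\tau)$ is minimized at $x=r$ for every $\tau$. For almost every $r$, the derivative $\partial_x\bar J(r,r,\tau)$ is therefore independent of $\tau$. By the envelope formula, its values at $\tau=t$ and $\tau=t+1$ differ by $\E[q_{t+1}\partial_vK_{i,t+1}]$. When $\partial_vK_{i,t+1}>0$, this forces $\epsilon_{t+1}=0$ almost surely.
\end{remark}

Like integral monotonicity, \eqref{eq:verify} is a condition on continuation payoffs. We now construct markets in which it holds automatically. We omit the index $i$ when only one owner is concerned.

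\begin{definition}[Affine kernels]
An owner has \emph{affine kernels} if, for all $t\geq1$, all $\epsilon^{t-1}$ and $c$, and all reachable $v$,
\[
K_t(v,\epsilon^{t-1},c)=a_t(\epsilon^{t-1},c)\,v+b_t(\epsilon^{t-1},c).
\]
\end{definition}

Both coefficients may depend nonlinearly on the shock and on all past allocations. By Assumption \ref{as:smooth}, they and their $c$-derivatives are continuous, and $a_t\geq0$.

\begin{definition}[Tapering index]
An \emph{index} for an owner with affine kernels is a process
\begin{equation}\label{eq:index}
w_0=\psi_0(v_0),\qquad w_t=a_t(\epsilon^{t-1},c_t)\,w_{t-1}+\tilde b_t(\epsilon^{t-1},c_t),
\end{equation}
where $\psi_0$ is $C^1$, and $\tilde b_t$ and $\partial_c\tilde b_t$ are continuous. Its \emph{weights} are
\begin{equation}\label{eq:weights}
s_t=\frac{\partial w_t/\partial c_t}{\partial v_t/\partial c_t}.
\end{equation}
The index is \emph{tapering} if, for all sequences of allocations and shocks,
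\begin{equation}\label{eq:taper}
s_0\geq s_1\geq\dots\geq s_T\geq0.
\end{equation}
\end{definition}

The buyer computes the index from the reported shocks. Given $h_t$, the current index is a $C^1$ function $\psi_{i,t}$ of the current report, and $\psi_{i,t}'=s_t$. We extend $\psi_{i,t}$ continuously from $J_{i,t}$ to $\R$, using the slope $\max_{J_{i,t}}\psi'_{i,t}$ on both sides.

A \emph{reference rule} is a rule $(\sigma^\circ,\nu^\circ)$ that accepts arbitrary real reports. At one of its histories $h$ and a report profile $\bm w$, let $q_t$ and $N'$ be its decision. Let $h'$ be the next history, and let $\bm w'$ be the random profile of $N'$ obtained from $\bm w$ by \eqref{eq:index}. Write $a=a_{i,t+1}(\epsilon^t,c_i)$, and let $\bm e_i$ be the $i$th unit vector.

\begin{definition}[Implementable reference rule]
A reference rule is \emph{implementable} if there are real Borel functions $W_{i,t}(h,\bm w)$, locally bounded in $\bm w$, such that for all $t,h,\bm w$, all $i\in N_t$ and all $d\in\R$,
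\begin{equation}\label{eq:ref}
\begin{aligned}
&W_{i,t}(h,\bm w+d\bm e_i)-W_{i,t}(h,\bm w)\\
&\qquad\leq dq_t+\one_{\{i\in N'\}}\E\big[W_{i,t+1}(h',\bm w'+ad\bm e_i)-W_{i,t+1}(h',\bm w')\big].
\end{aligned}
\end{equation}
\end{definition}

If $W_{i,t}$ is an owner's expected loss net of payments, then \eqref{eq:ref} says that type $w_i+d$ does not gain by reporting $w_i$. It therefore holds for every periodic ex post incentive compatible mechanism, with locally bounded payoffs, for real types that follow \eqref{eq:index}.

Define the marginal rents of a reference rule by the backward recursion
\begin{equation}\label{eq:D}
D_{i,t}(h,\bm w)=q_t+\one_{\{i\in N'\}}\E\big[a\,D_{i,t+1}(h',\bm w')\big].
\end{equation}

\begin{theorem}\label{thm:regime}
Suppose Assumption \ref{as:smooth} holds and every owner has affine kernels and a tapering index. Let $(\sigma,\nu)$ be obtained by applying any implementable reference rule to the indices of the reports. Let $h_t^\circ$ be $h_t$ with the reports replaced by their indices, let $\bm w_{-i,t}$ be the indices of $\hat{\bm v}_{-i,t}$, and put
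\begin{equation}\label{eq:rent}
\Lambda_{i,t}(h_t,x,\hat{\bm v}_{-i,t})=\int_x^{\bar v_{i,t}}D_{i,t}\big(h_t^\circ,\psi_{i,t}(y),\bm w_{-i,t}\big)\,dy.
\end{equation}
Then the following statements hold.
\begin{itemize}
\item[(i)] The market with payments \eqref{eq:pay} is ex post DIC. In particular, it uses no posted stopping price, and an owner who stops keeps the payment for that period.
\item[(ii)] A complying owner's payoff-to-go is \eqref{eq:rent}. The owner with initial preference $\bar v_{i,0}$ gets zero.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{app:regime}.\end{proof}

The proof rests on a geometric fact. Let $S$ be the largest weight that can follow the report $r$. Condition \eqref{eq:taper} compares $S$ only with the slope of $\psi_{i,t}$ at $r$. For affine kernels, however, the curves along which two successive weights are equal are straight lines. It follows that every chord of $\psi_{i,t}$ from $r$ has slope at least $S$. A misreport of any size $d$ can then be compared with a misreport of size $Sd$ under the reference rule, which is unprofitable.

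\section{Optimal Market Design Problem and Its Relaxation}\label{sec:optimal}

Let $F$ and $f$ be the distribution and density of an owner's initial preference. His \emph{virtual preference} is $\varphi_t=v_t+\lambda_t$, where
\[
\lambda_0=\frac{F(v_0)}{f(v_0)}=c_0K_0'(c_0),\qquad \lambda_t=\lambda_{t-1}\,\partial_vK_t(v_{t-1},\epsilon^{t-1},c_t).
\]
The ratio is $F/f$ because a preference is a cost. The relaxed problem is
\begin{equation}\label{eq:relaxed}
R^*(\cL)=\inf\E\Big[\cL(o)+\sum_{t\in\mathbb{T}}\sum_{i\in N_t}\varphi_{i,t}q_t\Big].
\end{equation}
The infimum runs over all non-anticipating, possibly randomized, maps from true shocks to outcomes. There are no incentive constraints.

\begin{lemma}\label{lem:bound}
The cost of an admissible market equals the objective in \eqref{eq:relaxed} plus the sum over $i$ of the expected payoff of type $\bar v_{i,0}$. In particular, $C^*(\cL)\geq R^*(\cL)$.
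\end{lemma}
\begin{proof}See Appendix \ref{app:lemmas}.\end{proof}

For arbitrary kernels, define the weights of $\varphi$ by \eqref{eq:weights}. They are
\begin{equation}\label{eq:vweights}
s_0=1+\Big(\frac Ff\Big)'(v_0),\qquad s_t=1+\lambda_{t-1}\frac{\partial_v\partial_cK_t}{\partial_cK_t}\quad(t\geq1).
\end{equation}

\begin{definition}[Regularity]
An owner is \emph{regular} if his kernels are affine and the weights \eqref{eq:vweights} satisfy \eqref{eq:taper}. He is \emph{nondegenerate} if, for every allocation sequence and every $t\geq1$, the weight $s_t$ does not vanish identically on any nonempty open set of shocks.
\end{definition}

For $T=0$, regularity is Myerson's condition. For affine kernels, the derivative of $\varphi_{t+1}$ in $v_t$ at fixed $v_{t+1}$ is $a_{t+1}(s_t-s_{t+1})$. So \eqref{eq:taper} says that virtual preferences are nondecreasing in the current and the previous preference. Nondegeneracy holds if $\partial_v\partial_cK_t\geq0$. It also holds if all kernels are real analytic in $(v,c)$, because $s_t=1$ at $c_0=0$.

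\begin{theorem}\label{thm:domain}
Suppose Assumption \ref{as:smooth} holds.
\begin{itemize}
\item[(i)] If all owners are regular, then $C^*(\cL)=R^*(\cL)$ for every loss $\cL$. This cost is attained by a deterministic ex post DIC market with payments \eqref{eq:pay} and rents \eqref{eq:rent}, in which the indices are the virtual preferences.
\item[(ii)] If an owner is nondegenerate and not regular, then there is a finite continuous loss $\cL$ such that $C^*(\cL)>R^*(\cL)$ in the market with that owner alone.
\end{itemize}
Hence, for a single nondegenerate owner, the relaxation is exact for every loss if and only if he is regular.
\end{theorem}
\begin{proof}See Appendices \ref{app:suff} and \ref{app:nec}.\end{proof}

In part (i), the optimal rule is found by one dynamic program, \eqref{eq:bellman} below. Nothing has to be verified afterwards, even if exposure is not monotone in the reports or stopping is not of threshold form. The next corollary gives conditions that are easy to check.

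\begin{corollary}\label{cor:examples}
Under Assumption \ref{as:smooth}, an owner with affine kernels is regular in each of the following cases.
\begin{itemize}
\item[(i)] Each $a_t$ is independent of $c$, and $F/f$ is nondecreasing.
\item[(ii)] Preferences are positive and $F(v)/(vf(v))$ is nondecreasing. The coefficients $a_t>0$ and $b_t\geq0$ are nondecreasing in $c$, and $b_t/a_t$ is nonincreasing in $c$.
\end{itemize}
\end{corollary}
\begin{proof}
In case (i), $s_0\geq1$ and $s_t=1$ for $t\geq1$. In case (ii), put $m_t=\lambda_t/v_t\geq0$. The condition on $F$ says that $s_0-1\geq m_0$. For $t\geq1$,
\[
m_{t-1}\ \geq\ \frac{\lambda_{t-1}\partial_ca_t}{v_{t-1}\partial_ca_t+\partial_cb_t}\ \geq\ \frac{\lambda_{t-1}a_t}{v_{t-1}a_t+b_t}=m_t.
\]
The first inequality uses $\partial_cb_t\geq0$, and the second uses $b_t\partial_ca_t\geq a_t\partial_cb_t$. The middle term is $s_t-1$.
\end{proof}

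Case (i), and case (ii) with $b_t=0$, are additively and multiplicatively separable in the sense of \cite{kln}. In those environments $s_1=\dots=s_T$. For an example outside them, take $T\geq2$, let $v_0$ be uniform on $[1,2]$, and let
\[
v_t=\frac{1+c_t}{2}\,v_{t-1}+\mu(\epsilon_0+\dots+\epsilon_{t-1}),
\]
where $\mu$ is any positive continuous function. The owner forgets a random part of his old concern and acquires new concern from the composed privacy loss. He is regular by case (ii). His weights $s_t=1+m_{t-1}$ decrease strictly, by random amounts, whenever $v_0>1$.

\begin{corollary}\label{cor:full}
Suppose Assumption \ref{as:smooth} holds and $T\geq2$. Suppose that $K_t(v,\epsilon^{t-1},\cdot)$ maps $[0,1]$ onto $V_t$ for all $t\geq1$, $v$ and $\epsilon^{t-1}$. Then the owner is not regular. If he is nondegenerate, Theorem \ref{thm:domain}(ii) applies to him.
\end{corollary}
\begin{proof}
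Suppose the kernels are affine, and fix the allocations. The endpoints of the support do not depend on $v$, so $a_t$ vanishes at $c=0$ and $c=1$. It is positive in between, so $\partial_ca_t$ takes both signs on $(0,1)$. Choose interior shocks with $\partial_ca_1<0<\partial_ca_2$. Then $\lambda_0,\lambda_1>0$, and \eqref{eq:vweights} gives $s_1<1<s_2$.
\end{proof}

So the full support assumption of \cite{zz} has to be dropped if the relaxation is to be exact for every loss. Theorem \ref{thm:regime} still applies under full support, with other indices. For example, let $V_t=[0,1]$ and $K_t=c+\delta(\epsilon^{t-1})c(1-c)v$, with $\delta$ positive and continuous. Take $\tilde b_t=S_tc$, where $\min\psi_0'>S_1>\dots>S_T>0$. As $\sup\delta\to0$, each $s_t$ with $t\geq1$ converges uniformly to $S_t$, so the index is tapering for small $\delta$.

\section{Conclusion}\label{sec:conclusion}

For affine kernels, we have replaced the incentive condition in the design regime of \cite{zz} by a pathwise inequality that does not involve the rule. The resulting markets are ex post DIC with free stopping and fully rational owners. For regular owners, they are optimal for every loss. Among nondegenerate owners satisfying Assumption \ref{as:smooth}, no larger class makes the relaxation exact for every loss.

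The converse concerns the class of all continuous losses, including those that couple periods. For a particular loss, the relaxation may still be exact when the owners are not regular. We have not determined the optimal market when it is not exact.

\begin{table}[ht]
\centering
\caption{Summary of Notations}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$c_{i,t}$, $v_{i,t}$, $K_{i,t}$ & shock, preference, instrumental kernel\\
$\epsilon_t$, $q_t$, $N_t$ & privacy allocation, exposure, owners present\\
$\sigma$, $\nu$ & allocation rule, invitation rule\\
$\beta$, $\theta$, $\rho$ & continuation payment, stopping payment, posted price\\
$w_t$, $\psi_{i,t}$, $s_t$ & index, map from report to index, weight\\
$D_{i,t}$, $\Lambda_{i,t}$ & marginal rent, information rent\\
$\varphi_t=v_t+\lambda_t$ & virtual preference\\
$\cL$, $C^*$, $R^*$ & buyer's loss, optimal cost, relaxed value\\
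\bottomrule
\end{tabular}
\end{table}

\appendix

\section{Proofs of Lemmas \ref{lem:verify} and \ref{lem:bound}}\label{app:lemmas}

\paragraph{Lemma \ref{lem:verify}.}
We show by backward induction that an owner with any reachable true preference $x$ obtains at most $\Lambda(x)$, and that compliance gives exactly $\Lambda(x)$ when $x\in J_{i,t}$. His true preference is reachable whatever he has reported.

Suppose that he reports $r$. If he is invited and continues, his later expected payoff is at most $\Lambda^+(x;r)$, by induction. If he leaves, as he must when $t=T$, it is $0\leq\Lambda^+(x;r)$. His payoff-to-go is therefore at most
\[
(r-x)q_t+\Lambda(r)-\Lambda^+(r;r)+\Lambda^+(x;r),
\]
which is at most $\Lambda(x)$ by \eqref{eq:verify}. If he complies, then $r=x$, his next preference lies in $J_{i,t+1}$, and every step is an equality. \qed

\paragraph{Lemma \ref{lem:bound}.}
Let $U(x)$ be the expected payoff of owner $i$ with initial preference $x$. Type $x$ can report $r$, then report his true shocks and follow the invitations. The reports, outcome and payments are then those of type $r$, for every realization of the other shocks and the lotteries.

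For fixed allocations and later shocks, $v_t$ is a $C^2$ function of $v_0$ with uniformly bounded derivatives. Hence, for some constant $C$,
\[
U(x)\geq U(r)-(x-r)M(r)-C(x-r)^2,\qquad M(r)=\E\Big[\sum_{t:\,i\in N_t}q_t\prod_{k=1}^t\partial_vK_k\ \Big|\ v_0=r\Big].
\]
This holds for all $x$ and $r$, and $M$ is bounded. So $U$ is Lipschitz and $U'=-M$ almost everywhere. Integration by parts gives
\[
\E[U(v_0)]=U(\bar v_{i,0})+\E[\lambda_0M(v_0)]=U(\bar v_{i,0})+\E\Big[\sum_{t:\,i\in N_t}\lambda_tq_t\Big].
\]
The expected payment to $i$ is this quantity plus his expected privacy loss. Summing over $i$ proves the identity. The inequality follows from $U(\bar v_{i,0})\geq0$. \qed

\section{Proof of Theorem \ref{thm:regime}}\label{app:regime}

The functions $D_{i,t}$ are Borel, bounded and nonnegative, and so are the rents \eqref{eq:rent}. By Lemma \ref{lem:verify}, it suffices to prove \eqref{eq:verify}. All integrals below are oriented.

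\subsection*{Step 1: The reference rule}

Backward induction in \eqref{eq:ref} and \eqref{eq:D} gives
\[
W_{i,t}(h,\bm w+d\bm e_i)-W_{i,t}(h,\bm w)\leq d\,D_{i,t}(h,\bm w)\qquad\text{for all }h,\bm w,d.
\]
Thus $W_{i,t}$ is concave in $w_i$, with supergradient $D_{i,t}$. It follows that $D_{i,t}$ is nonincreasing in $w_i$ and that increments of $W_{i,t}$ in $w_i$ are integrals of $D_{i,t}$.

Fix $h$ and $\bm w$, and with them $q_t$, $N'$ and $h'$. Write
\[
D(z)=D_{i,t}(h,z,\bm w_{-i}),\qquad D_+(z)=D_{i,t+1}(h',z,\bm w'_{-i}).
\]
For $S>0$, apply \eqref{eq:ref} to the increment $Sd$ and divide by $S$. This gives
\begin{equation}\label{eq:scaled}
\int_0^dD(w_i+Su)\,du\leq dq_t+\one_{\{i\in N'\}}\E\int_0^{ad}D_+(w_i'+Su)\,du.
\end{equation}
For $S=0$, \eqref{eq:scaled} holds with equality by \eqref{eq:D}.

\subsection*{Step 2: The chords of the index}

Fix $h_t$ and a report profile in which $i$ reports $r\in J=J_{i,t}$ and is invited. This fixes $\epsilon^t$. Let $\psi=\psi_{i,t}$, and let $\psi_+$ be the map $\psi_{i,t+1}$ at the next history. Let $S\geq0$ be the largest slope of $\psi_+$. By the choice of the extension,
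\begin{equation}\label{eq:next}
u\,[\psi_+(y+u)-\psi_+(y)-Su]\leq0\qquad\text{for all }y,u\in\R.
\end{equation}
We claim that
\begin{equation}\label{eq:chord}
u\,[\psi(r+u)-\psi(r)-Su]\geq0\qquad\text{for all }u\in\R.
\end{equation}

Let $c$ be a shock at which the slope $S$ is attained. Let $a_c,b_c,\tilde b_c$ be the $c$-derivatives of $a_{t+1},b_{t+1},\tilde b_{t+1}$ at $(\epsilon^t,c)$, and put
\[
g(x)=a_cx+b_c,\qquad\tilde g(x)=a_cx+\tilde b_c.
\]
The points of $J$ are reachable, so $g=\partial_cK_{t+1}>0$ on $J$. Also, $S=\tilde g(\psi(r))/g(r)$.

Apply \eqref{eq:taper} to the path with the reported past shocks, the fixed allocations $\epsilon^t$, current preference $x\in J$ and next shock $c$. This gives
\[
\psi'(x)\geq\frac{\tilde g(\psi(x))}{g(x)}.
\]
The line $\chi(x)=\psi(r)+S(x-r)$ satisfies
\[
\tilde g(\chi(x))=Sg(r)+a_cS(x-r)=Sg(x).
\]
Hence $z=\psi-\chi$ satisfies
\[
z'(x)\geq\frac{\tilde g(\psi(x))-\tilde g(\chi(x))}{g(x)}=\frac{a_cz(x)}{g(x)}\qquad(x\in J).
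\]
This says that $(z/g)'\geq0$ on $J$. Since $z(r)=0$, we get $(x-r)z(x)\geq0$ on $J$. Outside $J$ we have $z'=\max_J\psi'-S\geq\psi'(r)-S\geq0$. This proves \eqref{eq:chord}.

If $i$ is not invited, we take $S=0$. Then \eqref{eq:chord} holds because $\psi$ is nondecreasing.

\subsection*{Step 3: The incentive inequality}

Use Step 1 at $h=h_t^\circ$ and $\bm w=(\psi(r),\bm w_{-i,t})$, with the number $S$ from Step 2. Let $x=r+d$ be reachable. If $i$ is invited, put $y=K_{i,t+1}(r,\epsilon^t,c_i)$. Then $K_{i,t+1}(x,\epsilon^t,c_i)=y+ad$ and $\psi_+(y)=w_i'$, and the next indices of the other owners are $\bm w'_{-i}$. Therefore
\begin{align*}
\Lambda(r)-\Lambda(x)&=\int_0^dD(\psi(r+u))\,du\\
&\leq\int_0^dD(w_i+Su)\,du\\
&\leq dq_t+\one_{\{i\in N'\}}\E\int_0^{ad}D_+(w_i'+Su)\,du\\
&\leq dq_t+\one_{\{i\in N'\}}\E\int_0^{ad}D_+(\psi_+(y+u))\,du\\
&=dq_t+\Lambda^+(r;r)-\Lambda^+(x;r).
\end{align*}
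The three inequalities use \eqref{eq:chord}, \eqref{eq:scaled} and \eqref{eq:next}, in that order, and the fact that $D$ and $D_+$ are nonincreasing. When $d<0$, both the pointwise comparisons and the orientation of the integrals reverse, so the same inequalities hold. This proves \eqref{eq:verify}. \qed

\section{Proof of Theorem \ref{thm:domain}(i)}\label{app:suff}

For affine kernels, $\lambda_t=a_t\lambda_{t-1}$, and so $\varphi_t=a_t\varphi_{t-1}+b_t$. The virtual preference of a regular owner is therefore a tapering index, with $\psi_0(v)=v+F(v)/f(v)$ and $\tilde b_t=b_t$.

Let $o^{t-1}$ denote the part of the outcome decided before period $t$. Put $W_{T+1}=\cL$ and, for $\bm w\in\R^{N_t}$,
\begin{equation}\label{eq:bellman}
W_t(o^{t-1},\bm w)=\min_{\epsilon\in\mathcal{E},\,N'\subseteq N_t}\Big\{q(\epsilon)\sum_{j\in N_t}w_j+\E\,W_{t+1}\big((o^{t-1},\epsilon,N'),\bm w'\big)\Big\},
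\end{equation}
where $N'=\emptyset$ if $t=T$.

We use the following selection theorem \cite[Proposition 7.33]{bs}. If a function on the product of a metric space and a compact metric space is lower semicontinuous, then its minimum over the compact factor is lower semicontinuous and is attained by a Borel selector. Together with Fatou's lemma, this shows by induction that each $W_t$ is lower semicontinuous and locally bounded below, and that \eqref{eq:bellman} has a Borel minimizer. The exposures and the coefficients $a_t$ are bounded. So, again by induction, each $W_t(o^{t-1},\cdot)$ is either identically $+\infty$ or finite and Lipschitz. The function $W_0$ is finite because $\cL$ is finite somewhere.

Where $W_t$ is finite, let the reference rule be the Borel minimizer, and set $W_{i,t}=W_t$. Then $W_{t+1}$ is finite after the chosen decision. Use the minimizer for $\bm w$ as a candidate in the problem for $\bm w+d\bm e_i$. The current term changes by $dq_t$. The next profile changes by $ad\bm e_i$ if $i\in N'$ and does not change otherwise. This is \eqref{eq:ref}.

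Histories with $W_t=+\infty$ arise only after an owner declines an invitation. There we choose $\epsilon=0$, $N'=\emptyset$ and $W_{i,t}=0$, and \eqref{eq:ref} is trivial.

The reference rule is thus implementable, and Theorem \ref{thm:regime} turns it into an ex post DIC market. Under compliance the indices are the virtual preferences, so by \eqref{eq:bellman} the outcome attains \eqref{eq:relaxed}. Each type $\bar v_{i,0}$ gets zero. By Lemma \ref{lem:bound}, the market costs $R^*(\cL)$ and no admissible market costs less. \qed

\section{Proof of Theorem \ref{thm:domain}(ii)}\label{app:nec}

There is one owner. Write $\bm c=(c_0,\dots,c_T)$. Let $\ell(\bm c,o)$ be his total privacy loss when his true shocks are $\bm c$ and the outcome is $o$. Both $\ell$ and the corresponding total virtual loss are continuous on the compact set $[0,1]^{T+1}\times\cO$.

A \emph{test} is a finite set $\cO^\circ\subset\cO$ with a function $\cL^\circ:\cO^\circ\to\R$. Let $R^\circ$ be the objective in \eqref{eq:relaxed} for this loss, restricted to rules with values in $\cO^\circ$. Backward induction gives a minimizer $o^\circ(\bm c)$. The test is \emph{failed} if there are a Borel set $B\subseteq[0,1]^{T+1}$ and a non-anticipating, possibly randomized, map $\bm c\mapsto\hat{\bm c}$ with the following properties.
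\begin{itemize}
\item[(F1)] For almost every $\bm c\in B$, each decision in $o^\circ(\bm c)$ is the unique minimizer in the backward induction.
\item[(F2)] The vector $\hat{\bm c}$ is uniform on $[0,1]^{T+1}$. It lies in $B$ if $\bm c\in B$, and it equals $\bm c$ otherwise.
\item[(F3)] $\E\,\ell(\bm c,o^\circ(\hat{\bm c}))<\E\,\ell(\bm c,o^\circ(\bm c))$.
\end{itemize}

\begin{lemma}\label{lem:test}
If some test is failed, then $C^*(\cL)>R^*(\cL)$ for some finite continuous loss $\cL$.
\end{lemma}
\begin{proof}
For $m\geq1$, consider the continuous loss
\[
\cL_m(o)=\min_{o'\in\cO^\circ}\{\cL^\circ(o')+m\dist(o,o')\}.
\]
Suppose that $C^*(\cL_m)=R^*(\cL_m)$ for all $m$. We have $\cL_m\leq\cL^\circ$ on $\cO^\circ$. By Lemma \ref{lem:bound}, there are therefore admissible markets whose outcome rules $o_m$ have relaxed objective at most $R^\circ(o^\circ)+1/m$ under $\cL_m$. Virtual losses are bounded, so $\E\dist(o_m,\cO^\circ)\to0$.

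Define a non-anticipating rule $\tilde o_m$ with values in $\cO^\circ$ as follows. In each period, among the decisions that keep its own outcome extendable within $\cO^\circ$, it takes one closest to the decision of $o_m$. Since $\cO^\circ$ is finite, there is $\gamma>0$ with the following property for all large $m$. Whenever $\dist(o_m,\cO^\circ)<\gamma$, the outcome $\tilde o_m$ is the point of $\cO^\circ$ nearest to $o_m$, and $\cL_m(o_m)\geq\cL^\circ(\tilde o_m)$. On the remaining event, whose probability tends to zero, $\cL_m\geq\min\cL^\circ$. Thus $\dist(o_m,\tilde o_m)\to0$ in probability. Uniform continuity of the virtual loss now gives $R^\circ(\tilde o_m)\to R^\circ(o^\circ)$.

The difference $R^\circ(\tilde o_m)-R^\circ(o^\circ)$ is the expected sum of the nonnegative gaps between the chosen and the best decisions in the backward induction. By (F1), for almost every $\bm c\in B$, a first departure from $o^\circ(\bm c)$ has a gap of at least some $\Delta(\bm c)>0$, which does not depend on $m$. Hence $\Pr(\bm c\in B,\ \tilde o_m\neq o^\circ)\to0$. So $o_m\to o^\circ$ in probability on $B$.

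In the $m$th market, let the owner report $\hat{\bm c}$ and follow the invitations. By (F2), his expected payment does not change. Admissibility then gives
\[
\E\big[\one_B(\bm c)\big(\ell(\bm c,o_m(\hat{\bm c}))-\ell(\bm c,o_m(\bm c))\big)\big]\geq0.
\]
Both $\bm c$ and $\hat{\bm c}$ are uniform and independent of the buyer's lotteries, and they lie in $B$ together. By bounded convergence, the same inequality holds for $o^\circ$. This contradicts (F3).
\end{proof}

It remains to show that a nondegenerate owner who fails no test is regular. We use three tests, with the following conventions.

In each test we fix a period $t$, an allocation sequence and interior shocks $c_0,\dots,c_{t-1}$. All outcomes of the test keep the owner and follow the fixed allocations before $t$, and they set $\epsilon=0$ after he leaves. We use $x=v_t$ as a coordinate in place of $c_t$, and we write $K(x,c)=K_{t+1}(x,\epsilon^t,c)$. Subscripts on $K$ now denote partial derivatives. Since $\varphi_{t+1}=K+\lambda_tK_v$,
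\begin{equation}\label{eq:derivs}
\partial_x\varphi_t=s_t,\qquad\partial_x\varphi_{t+1}=s_tK_v+\lambda_tK_{vv},\qquad\partial_c\varphi_{t+1}=s_{t+1}K_c.
\end{equation}

An \emph{offer} $(\eta,k)$ in period $\tau$, where $0<\eta\leq q(\bar\epsilon)$, consists of two decisions, after either of which the owner leaves. One has exposure $\eta$ and buyer's loss $-\eta k$. The other has exposure $0$ and buyer's loss $0$. The relaxed rule takes the first if $\varphi_\tau<k$ and the second if $\varphi_\tau>k$.

Each test will produce two values $x_-<x_+$ that come from interior shocks $c_t^-<c_t^+$. The set $B$ requires the earlier shocks to lie in a small box around their fixed values. It requires $c_t$ to lie in one of two disjoint intervals of equal length centered at $c_t^\pm$, and it leaves the later shocks free. Translation gives each point of one interval a \emph{partner} in the other. The inequalities that we establish at the centers are strict and continuous in $(c_0,\dots,c_t)$. They therefore hold for all partner pairs once $B$ is small enough.

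\subsection*{Step 1: The weights are nonnegative}

Suppose that $s_t<0$ somewhere, and hence at some interior shocks. Choose $x_-<x_+$ and $k$ with $\varphi_t(x_-)>k>\varphi_t(x_+)$. The test is an offer $(\eta,k)$ in period $t$. The relaxed rule exposes $x_+$ and does not expose $x_-$.

On $B$, let the owner report the partner of $c_t$ and report all other shocks truthfully. Properties (F1) and (F2) hold. The total period-$t$ loss of the pair falls from $\eta x_+$ to $\eta x_-$, which gives (F3). So the test is failed. We conclude that all weights are nonnegative.

In particular, $\varphi_{t+1}$ is nondecreasing in $c_{t+1}$. Suppose that $s_{t+1}>0$ at an interior point $(x^*,\kappa)$, and let $k=\varphi_{t+1}(x^*,\kappa)$. The implicit function theorem gives a cutoff $\kappa(x)$ for $x$ near $x^*$, with $\kappa(x^*)=\kappa$, such that
\begin{equation}\label{eq:cutoff}
\varphi_{t+1}(x,c)<k\ \text{ for }c<\kappa(x),\qquad\varphi_{t+1}(x,c)>k\ \text{ for }c>\kappa(x).
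\end{equation}
The cutoff is $C^1$ in $x$ and in the earlier shocks.

\subsection*{Step 2: The kernels are affine}

Suppose that $K_{vv}(x^*,\kappa)\neq0$ at a reachable $x^*$. By continuity we may assume that $\epsilon_t<\bar\epsilon$ and that all shocks are interior, so $\lambda_t>0$. By nondegeneracy and Step 1, we may also assume that $s_{t+1}>0$ there. Put
\[
A=\int_0^\kappa K_v(x^*,c)\,dc>0,\qquad Z=\int_0^\kappa K_{vv}(x^*,c)\,dc.
\]
The derivative of $Z$ in $\kappa$ is nonzero, so after moving $\kappa$ slightly we have $Z\neq0$. Let $k=\varphi_{t+1}(x^*,\kappa)$. Choose $\delta\neq0$ with the sign of $Z$ and so small that $|\delta|<A$ and $s_t|\delta|<\lambda_t|Z|$.

The test has two options in period $t$.
\begin{itemize}
\item Option $Y$ uses $\epsilon_t$, keeps the owner, and makes the offer $(\eta,k)$ in period $t+1$.
\item Option $X$ uses the exposure $q^X=q_t+\eta(A+\delta)$ and dismisses the owner, at a buyer's loss $\xi$.
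\end{itemize}
These exposures are feasible for small $\eta>0$, because $\epsilon_t<\bar\epsilon$. By \eqref{eq:cutoff}, the relaxed costs-to-go near $x^*$ are
\[
X(x)=q^X\varphi_t(x)+\xi,\qquad Y(x)=q_t\varphi_t(x)+\eta\int_0^{\kappa(x)}\big(\varphi_{t+1}(x,c)-k\big)\,dc.
\]
Choose $\xi$ so that $X(x^*)=Y(x^*)$. By \eqref{eq:derivs},
\[
X'(x^*)-Y'(x^*)=\eta(s_t\delta-\lambda_tZ),
\]
which has the sign of $-\delta$. If $\delta>0$, then $Y$ is strictly optimal just to the left of $x^*$ and $X$ just to the right. If $\delta<0$, the order is reversed. Take $x_-<x^*<x_+$ close to $x^*$.

Let $H(x,r)$ be the expected privacy loss from period $t$ on of type $x$ who reports $r$ and then reports his true shock. If $r$ leads to $X$, then $H(x,r)=q^Xx$. If $r$ leads to $Y$, then
\[
H(x,r)=q_tx+\eta\int_0^{\kappa(r)}K(x,c)\,dc.
\]
For either sign of $\delta$, the difference $\partial_xH(x,x_+)-\partial_xH(x,x_-)$ tends to $\eta|\delta|>0$ as $x$, $x_-$ and $x_+$ tend to $x^*$. For $x_\pm$ close enough, integration over $[x_-,x_+]$ gives
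\[
H(x_-,x_+)+H(x_+,x_-)<H(x_-,x_-)+H(x_+,x_+).
\]
Reporting the partner of $c_t$ on $B$ therefore satisfies (F1)--(F3), and the test is failed. We conclude that $K_{vv}=0$ at all reachable preferences. These form an interval, so the kernels are affine.

\subsection*{Step 3: The weights taper}

Suppose that $s_t<s_{t+1}$ somewhere, and hence at an interior point $(x^*,\kappa)$. By Step 1, $s_{t+1}>0$ there. The test uses $\epsilon_t$, keeps the owner, and makes an offer $(\eta,k)$ in period $t+1$ with $k=\varphi_{t+1}(x^*,\kappa)$. Property (F1) follows from \eqref{eq:cutoff}.

In terms of the next preference, the cutoff is $y(x)=K(x,\kappa(x))$. Since $K_{vv}=0$, \eqref{eq:derivs} gives $\kappa'=-s_tK_v/(s_{t+1}K_c)$. Hence
\[
y'(x^*)=K_v\Big(1-\frac{s_t}{s_{t+1}}\Big)>0.
\]
Choose $x_-<x_+$ near $x^*$ so that $y_-<y_+$, where $y_\pm=y(x_\pm)$. Put $\kappa_\pm=\kappa(x_\pm)$. Let $G_\pm$ be the distribution function of $K(x_\pm,c)$ for uniform $c$. By Assumption \ref{as:smooth}, these functions are continuous, $G_-\geq G_+$, and $G_-(y_-)>G_+(y_-)$.

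On $B$, let the owner report the partner of $c_t$ with probability $p$, and the true $c_t$ otherwise. Given the report $x_\pm$, his next true preference has the continuous distribution function
\[
G_\pm^p=(1-p)G_\pm+pG_\mp.
\]
Let him report $\hat c_{t+1}=G^p_\pm(K(x,c_{t+1}))$, where $x$ is his true preference and the sign is that of his report. Use the same construction for every partner pair, and report all other shocks truthfully. Then $\hat c_{t+1}$ is uniform given the earlier reports, so (F2) holds.

Only the loss in period $t+1$ is affected. Given the report $x_\pm$, its expectation is $\eta\,\Phi(G_\pm^p,\kappa_\pm)$, where
\[
\Phi(G,\kappa)=\int_0^\kappa G^{-1}(u)\,du=\max_{y\in V_{t+1}}\Big\{\kappa y-\int_{-\infty}^yG(z)\,dz\Big\}.
\]
For $G=G_\pm^p$, the maximand is affine in $p$ and continuous in $y$. At $p=0$ its unique maximizer is $y_\pm$. The right derivative of the maximum at $p=0$ is therefore the $p$-derivative of the maximand at $y_\pm$. Thus
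\begin{align*}
\frac{d}{dp}\Big[\Phi(G_-^p,\kappa_-)+\Phi(G_+^p,\kappa_+)\Big]_{p=0^+}
&=\int_{-\infty}^{y_-}(G_--G_+)+\int_{-\infty}^{y_+}(G_+-G_-)\\
&=-\int_{y_-}^{y_+}(G_--G_+)<0.
\end{align*}
The value $p=0$ is truthful reporting. Fix a small $p>0$ for which the sum is strictly below its value at $0$. By the maximum formula, the sum is continuous in the shocks, so this remains true on a small enough $B$. This gives (F3), and the test is failed. We conclude that $s_t\geq s_{t+1}$ everywhere.

Steps 1--3 show that a nondegenerate owner who fails no test is regular. Lemma \ref{lem:test} completes the proof. \qed

\end{document}
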